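\documentclass[12pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools,enumitem}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}
\numberwithin{equation}{section}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{setting}[theorem]{Setting}

\newcommand{\N}{\mathbb{N}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\bbM}{\mathbb{M}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Hess}{\operatorname{Hess}}
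\DeclarePairedDelimiter{\norm}{\lVert}{\rVert}
\DeclarePairedDelimiter{\abs}{\lvert}{\rvert}

\title{Local superlinear convergence rates for\\
full-matrix RMSprop with predetermined schedules}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Adaptive optimizers divide the gradient by the square root of a moving average of squared gradients, and this is often said to imitate Newton's method. The known sharp local rates do not support that view. With constant hyperparameters and a positive regularizer, RMSprop has the linear rate of gradient descent and Adam has the linear rate of the momentum method. We show that with predetermined schedules, and with the regularizer replaced by a positive definite initial second moment, RMSprop learns the Hessian and converges \emph{superlinearly}. The result holds with any prescribed probability less than one, near a nondegenerate local minimizer with locally Lipschitz Hessian. It covers full-matrix RMSprop for every such Hessian, and coordinatewise RMSprop when the Hessian at the minimizer is diagonal. The schedules depend on the problem only through the dimension, a bound on the condition number, and the radius of the initialization. If the initial point and the initial second moment are drawn at random, the error after $n$ steps is $O((n!)^{-c})$. If instead small random perturbations are added to the iterates, it is $O(\exp(-cn^2/\log n))$. In dimension one we prove that the first order cannot be improved within the family of schedules that we use, and that the second is optimal up to logarithms in the exponent if the error is to follow the perturbation level step by step.
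\end{abstract}

\tableofcontents

\section{Introduction}

Deep neural networks are usually trained by variants of gradient descent (GD) that add one or both of two devices. The first is momentum \cite{Polyak}. The second is adaptivity: as in AdaGrad \cite{DHS} and RMSprop \cite{TH}, the gradient is multiplied by the inverse square root of a second moment of past gradients. Adam \cite{KB} combines the two, and methods such as Shampoo \cite{GKS} replace the coordinatewise second moment by matrices.

What momentum contributes to the speed of convergence is classical. Let $\psi$ be a local minimizer of an objective function $\cL\colon\R^d\to\R$ whose Hessian $H$ at $\psi$ is positive definite with condition number $\chi$. Near $\psi$, optimally tuned GD converges with rate $\frac{\chi-1}{\chi+1}$, and momentum improves this to $\frac{\sqrt\chi-1}{\sqrt\chi+1}$ \cite{Polyak}. Dereich, Jentzen, and Riekert \cite{DJR} obtained the first rate for RMSprop and the second for Adam, and Beretti, Dereich, Do, and Jentzen \cite{BDDJ} showed that these rates are exact. In these theorems adaptivity contributes nothing. The second moment tends to zero, so that the fixed regularizer $\varepsilon>0$ in the denominator eventually takes over.

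This leaves open which order of convergence adaptivity can produce when it stays active. We prove that it can produce superlinear convergence, which is faster than every linear rate. No momentum, line search, function values, or gradient differences are needed. The square root of the second moment matrix, divided by the learning rate, converges to $H$.

\subsection{RMSprop with structured second moments}

We treat the usual forms of RMSprop together, following \cite{Xie}. By a \emph{matrix algebra} we mean a linear subspace $\cA\subseteq\R^{d\times d}$ that contains the identity $I$ and is closed under products and transposition. We write $\cP$ for the orthogonal projection onto $\cA$ in the Frobenius scalar product, $\cS$ for the space of symmetric matrices in $\cA$, and $\cS_+$ for the set of positive definite ones.

\begin{definition}[RMSprop]\label{def:rms}
Let $\cL\in C^1(\R^d,\R)$, $(\beta_n)_{n\in\N}\subseteq(0,1)$, $(\gamma_n)_{n\in\N_0}\subseteq(0,\infty)$, and $(X_n)_{n\in\N}\subseteq\R^d$. The \emph{RMSprop process} with initial state $(\Theta_0,\bbM_0)\in\R^d\times\cS_+$, learning rates $(\gamma_n)$, and perturbations $(X_n)$ is given by $g_n=\nabla\cL(\Theta_{n-1})$ and
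\begin{equation}\label{eq:rms}
\bbM_n=\beta_n\bbM_{n-1}+(1-\beta_n)\cP(g_ng_n^\top),
\qquad
\Theta_n=\Theta_{n-1}-\gamma_n\bbM_n^{-1/2}g_n+X_n .
\end{equation}
It is \emph{unperturbed} if $X_n=0$ for all $n$. It is \emph{coupled} if $\beta_n=(\gamma_n/\gamma_{n-1})^2$ for all $n$.
\end{definition}

The choice $\cA=\R^{d\times d}$ gives full-matrix RMSprop. The diagonal matrices give ordinary coordinatewise RMSprop, and the matrices $A\otimes I$ give a moving average version of one-sided Shampoo \cite{An,Xie}. No regularizer is needed in \eqref{eq:rms}, because $\bbM_0$ and hence every $\bbM_n$ is positive definite.

\begin{definition}[Problems, initial states, and noise]\label{def:problem}
Let $\chi\in[1,\infty)$. A \emph{$\chi$-problem} consists of $\cL\in C^2(\R^d,\R)$, $\psi\in\R^d$, and $r>0$ such that $\Hess\cL$ is Lipschitz continuous near $\psi$ and such that, with $H=\Hess\cL(\psi)$,
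\[
\nabla\cL(\psi)=0,\qquad H\in\cA,\qquad rI\preceq H\preceq r\chi I .
\]
For $\delta>0$ we put
\[
\cI_\delta=\bigl\{(\theta,\bbM)\in\R^d\times\cS\colon
\norm{\theta-\psi}\le\delta,\ (r\chi\delta)^2I\preceq\bbM\preceq2(r\chi\delta)^2I\bigr\}.
\]
For $D>0$, a \emph{$D$-noise} is a sequence $(\zeta_n)_{n\in\N}$ of independent random vectors in the closed unit ball of $\R^d$ whose laws have Lebesgue densities bounded by $D$.
\end{definition}

For full-matrix RMSprop the condition $H\in\cA$ is void.

\subsection{Main result: Superlinear convergence speeds of RMSprop}

\begin{theorem}[Upper bounds]\label{thm:main}
Let $d\in\N$, $\chi\in[1,\infty)$, $p\in(0,1)$, $D\in(0,\infty)$, and let $\cA\subseteq\R^{d\times d}$ be a matrix algebra.
\begin{enumerate}[label=(\roman*)]
\item\label{it:plain}
There exist $c,C>0$ and a strictly decreasing sequence $(\gamma_n)_{n\in\N_0}\subseteq(0,\infty)$ such that the following holds for every $\chi$-problem and all sufficiently small $\delta>0$. Consider the unperturbed coupled RMSprop process with learning rates $(\delta\gamma_n)$ whose initial state is uniformly distributed on $\cI_\delta$. With probability at least $1-p$, for all $n\in\N$,
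\[
\norm{\Theta_n-\psi}\le C\delta\,(n!)^{-c}
\qquad\text{and}\qquad
\norm[\big]{(\delta\gamma_n)^{-1}\bbM_n^{1/2}-H}\le Cr\,n^{-c}.
\]
\item\label{it:noise}
There exist $c,C>0$, a strictly decreasing sequence $(\gamma_n)_{n\in\N_0}\subseteq(0,\infty)$, and $(\sigma_n)_{n\in\N}\subseteq(0,\infty)$ with $\sigma_{n+1}\le Ce^{-cn/\log(n+1)}\sigma_n$ such that the following holds for every $\chi$-problem and all sufficiently small $\delta>0$. Consider the coupled RMSprop process with learning rates $(\delta\gamma_n)$, any initial state in $\cI_\delta$, and perturbations $X_n=\delta\sigma_n\zeta_n$, where $(\zeta_n)$ is any $D$-noise. With probability at least $1-p$, for all $n\in\N$,
\begin{gather*}
\norm{\Theta_n-\psi}\le C\delta\sigma_n\sqrt{\log(n+1)}
\le C^2\delta\exp\Bigl(-\frac{cn^2}{\log(n+1)}\Bigr),\\
\norm[\big]{(\delta\gamma_n)^{-1}\bbM_n^{1/2}-H}\le Cr\exp\Bigl(-\frac{cn}{\log(n+1)}\Bigr).
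\end{gather*}
\end{enumerate}
If $\cL$ is quadratic, then both items hold for all $\delta>0$.
\end{theorem}

In item~\ref{it:plain} the iteration is deterministic once it has been started. In item~\ref{it:noise} the noise need not be centered, isotropic, or identically distributed. Since $D$ is arbitrary, it may be supported in an arbitrarily small ball. Its only role is to keep the process away from certain thin sets.

The second theorem shows in which sense the two orders are sharp.

\begin{theorem}[Lower bounds]\label{thm:lower}
Let $d=1$ and $\cL(\theta)=\theta^2/2$.
\begin{enumerate}[label=(\roman*)]
\item\label{it:lowplain}
For every strictly decreasing sequence of learning rates and Lebesgue almost every initial state, the unperturbed coupled RMSprop process satisfies $\abs{\Theta_n}\ge(n!)^{-7}$ for all large $n$.
\item\label{it:lownoise}
Let $(\beta_n)$, $(\gamma_n)$, and the initial state be arbitrary and deterministic. Let $X_n=\sigma_n\zeta_n$, where $(\zeta_n)$ is a $D$-noise and the numbers $\sigma_n>0$ satisfy $\sigma_n\le n^{-4n}\sigma_{n-1}$ for all large $n$. Then almost surely $\abs{\Theta_n}>n\sigma_n$ for infinitely many $n$.
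\end{enumerate}
\end{theorem}

Thus, in dimension one, the best order of the unperturbed coupled process is $\exp(-\Theta(n\log n))$, and perturbations make the process strictly faster. The error can follow a perturbation level that shrinks by the factor $e^{-cn/\log n}$ in step $n$, but not one that shrinks by $e^{-4n\log n}$.

Theorem~\ref{thm:main} is a statement about the asymptotic order in a fixed dimension. Our constants $C$ and $1/c$ are very large, and the error may grow by a large factor during an initial phase. An exceptional event is excluded, whereas the rates in \cite{DJR,BDDJ} hold for all initial points near $\psi$. We do not know whether item~\ref{it:plain} holds with a deterministic $\bbM_0$, and we claim nothing about coordinatewise RMSprop when $H$ is not diagonal.

The mechanism is as follows. For a coupled process the matrices $S_n=\gamma_n^{-2}\bbM_n$ satisfy
\begin{equation}\label{eq:weighted}
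S_n=S_{n-1}+w_n\cP(g_ng_n^\top),\qquad
\Theta_n=\Theta_{n-1}-S_n^{-1/2}g_n+X_n,
\end{equation}
with $w_n=\gamma_n^{-2}-\gamma_{n-1}^{-2}$. We start with $S_0^{1/2}\prec H$, so that every step is too long. During a long round of steps we let the weights behave like $q^{-2n}$. An error component whose modulus is multiplied by more than $q$ per step then comes to dominate the increments of $S_n$, and this shortens the steps in its direction. From round to round we lower $q$ slightly, and $S_n^{1/2}$ climbs towards $H$.

Two things could go wrong. First, a rank one increment of $S_n$ typically changes $S_n^{1/2}$ in all directions. It could push $S_n^{1/2}$ beyond $H$ in one of them, and this could never be undone. A Lyapunov function rules this out. Second, a slow component could remain unnoticed for a whole round. This happens only on a set of states whose volume is exponentially small in the length of the round.

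\subsection{Literature review}

The closest results are the local linear rates in \cite{DJR,BDDJ}. They concern a fixed $\varepsilon>0$, a fixed $\beta$, and constant or nearly constant learning rates, so they are compatible with Theorem~\ref{thm:main}. So is Nesterov's lower bound \cite[Theorem~2.1.13]{Nesterov}, which concerns an infinite-dimensional space.

Several works show that normalization can reduce the influence of the condition number. Das, Agarwal, Sanghavi, and Dhillon \cite{Das} analyze a modified momentum-free Adam with random initialization. For diagonal quadratic problems their complexity bound involves $\min\{d,\chi\}$ in place of $\chi$. Ma, Huang, Chi, and Chen \cite{Ma} obtain linear rates independent of the condition number for a simplified Muon optimizer on two matrix problems, using geometrically decreasing learning rates. For full-matrix and structured versions of AdaGrad, polynomial rates on convex problems are proved in \cite{An,DHS,Kovalev,Xie}. None of these rates is superlinear, and we know of no earlier superlinear rate for RMSprop, AdaGrad, or Adam. Rewriting RMSprop as a weighted AdaGrad method, as in \eqref{eq:weighted}, is a known device \cite{Zou}.

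Our construction is guided by the observation that adaptive optimizers drive themselves to the edge of stability \cite{CohenEoS}. Cohen, Damian, Talwalkar, Kolter, and Lee \cite{Central} argue heuristically that near a critical point RMSprop selects the stable preconditioner of least trace. If $H\in\cA$, the corresponding matrix in $\cA$ is a multiple of $H$. Rigorous results on the dynamics at the edge of stability are given in \cite{Fong,Loh}. In those works the edge is the multiplier $-1$, at which there is no convergence. Our weights move the edge to the multiplier $-q$, and we let $q$ tend to zero.

Superlinear convergence is the classical property of quasi-Newton methods \cite{BDM}. Rodomanov and Nesterov proved bounds of the form $(C/n)^{n/2}$ for BFGS and related updates \cite{RNclassical}, and of the form $\exp(-cn^2)$ for greedy updates that use Hessian-vector products \cite{RNgreedy}. The two orders in Theorem~\ref{thm:main} resemble these, with much worse constants. One can also estimate $H^2$ by averaging $Hvv^\top H$ over isotropic probes $v$, which is the idea behind equilibration \cite{Dauphin}. RMSprop uses neither secant equations nor such probes.

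Lemma~\ref{lem:thin} below adapts a standard cone argument. Similar arguments show that unstable equilibria are avoided under noise \cite{Pemantle} or random initialization \cite{Lee}, and the comparison of two trajectories that differ in the most unstable direction appears in \cite{Jin}.

\subsection{Structure of this article}

Section~\ref{sec:rescaled} contains the deterministic analysis of a rescaled recursion. In Section~\ref{sec:upper} we construct the learning rates, reduce RMSprop to that recursion, and prove the two items of Theorem~\ref{thm:main}. Section~\ref{sec:lower} proves Theorem~\ref{thm:lower} and can be read independently.

\subsection{Notation}

We write $\norm{\cdot}$ for the Euclidean norm and the operator norm, $\norm{\cdot}_F$ for the Frobenius norm, and $\preceq$ for the Loewner order. We use without comment that, on positive definite matrices, the square root preserves this order, inversion reverses it, and $V\mapsto\tr V^{1/2}$ is concave with gradient $\frac12V^{-1/2}$ (see \cite[Chapter~V]{Bhatia}). The formula $V^{-1/2}=\frac2\pi\int_0^\infty(V+t^2I)^{-1}\,dt$ and the resolvent identity give
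\begin{equation}\label{eq:lip}
\norm{V^{-1/2}-\tilde V^{-1/2}}\le4\norm{V-\tilde V}
\qquad\text{for } V,\tilde V\succeq\tfrac14I .
\end{equation}

A function of a matrix in $\cS$ is a polynomial in that matrix, and so it belongs to $\cS$. The projection $\cP$ preserves symmetry and trace. It also preserves positive semidefiniteness: if $A\succeq0$ and $\Pi\in\cS$ is the projection onto the negative eigenspaces of $\cP A$, then $\tr(\Pi\,\cP A)=\tr(\Pi A)\ge0$, which forces $\Pi=0$.

\section{Analysis of a rescaled RMSprop recursion}\label{sec:rescaled}

In this section we fix $d$, $\cA$, $\chi$, and $H\in\cS$ with $I\preceq H\preceq\chi I$. No constant will depend on $H$. We put
\[
K=10d\chi^2,\quad R=2\sqrt K,\quad \nu=\frac1{100\chi},\quad
t_*=18\chi K,\quad c_*=\frac1{2+2t_*},
\]
and we let $\eta>0$ satisfy $26\eta d\chi\le\nu$. The value of $\eta$ is fixed in Proposition~\ref{prop:apriori}. For $z\in\R^d$ let $G(z)=\cP(H^{1/2}zz^\top H^{1/2})$. Then $G(z)\succeq0$ and
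\begin{equation}\label{eq:G}
\norm{G(z)}_F\le\chi\norm z^2,\qquad
\norm{G(z)-G(\tilde z)}_F\le\chi(\norm z+\norm{\tilde z})\norm{z-\tilde z}.
\end{equation}

\subsection{A Lyapunov function}

For $q>0$ we always write $\tau=q/(1+q)$. For $S\in\cS_+$ and $y\in\R^d$ define
\begin{gather*}
B_q(S)=q^{-1}\bigl(H^{1/2}S^{-1/2}H^{1/2}-I\bigr),\qquad
Y_q(S)=\tau^{-1}\bigl((1+q)S^{1/2}-H\bigr),\\
Q_q(S)=\norm{H^{-1/2}Y_q(S)}_F^2,\qquad
E_q(y,S)=Q_q(S)+\norm y^2,\\
\Psi_q(y,S)=E_q(y,S)-13\eta\bigl(\tau Q_q(S)+2\tr Y_q(S)\bigr).
\end{gather*}
The iteration matrix $I-S^{-1/2}H$ is similar to $-qB_q(S)$. The matrix $Y_q(S)$ measures the deviation from the state $S^{1/2}=H/(1+q)$, at which $B_q(S)=I$. Our Lyapunov function is $\Psi_q$. Note that $B_q$ reverses the Loewner order.

\begin{lemma}\label{lem:elem}
Let $q>0$, $y\in\R^d$, $S\in\cS_+$, and omit these arguments from the notation. Then
\begin{enumerate}[label=(\roman*)]
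\item\label{el:1} $\abs{\Psi-E}\le13\eta(2E+d\chi)$ and $E\le2\Psi+\nu$,
\item\label{el:2} $Y\preceq\sqrt Q\,H$,
\item\label{el:3} if $B\preceq(1+4\eta)I$, then $Y\succeq-4\eta H$ and $(1+q)S^{1/2}\succeq\frac12I$, and
\item\label{el:4} if $Y\preceq tH$ with $0\le t\le\min\{t_*,\frac{1+q}2\}$, then $B\succeq c_*I$.
\end{enumerate}
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:elem}]
The Cauchy--Schwarz inequality gives $2\abs{\tr Y}\le2\sqrt{Q\tr H}\le Q+d\chi$. This yields the first bound in \ref{el:1}. The second follows because $26\eta\le\frac12$ and $13\eta d\chi\le\frac\nu2$.

Let $Z=H^{-1/2}YH^{-1/2}$. Then $\norm Z\le\sqrt Q$, which gives \ref{el:2}. Since $I+\tau Z=(1+q)H^{-1/2}S^{1/2}H^{-1/2}$, the spectrum of $Z$ lies in $(-1/\tau,\infty)$, and $B=\phi(Z)$ for the strictly decreasing function
\[
\phi(x)=1-\frac x{1+\tau x}=\frac{1-x/(1+q)}{1+\tau x}.
\]
Now \ref{el:3} follows from $\phi(-4\eta)\ge1+4\eta$ and $(1+q)S^{1/2}=H+\tau Y$. Item~\ref{el:4} follows from $\phi(t)\ge c_*$.
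\end{proof}

The next lemma says that any growth of the matrix part of $\Psi_q$ in one step is paid for by the decay of the error.

\begin{lemma}[One accumulation step]\label{lem:step}
Let $q>0$, $z\in\R^d$, and $S\in\cS_+$ with $B_q(S)\preceq(1+4\eta)I$. Put $S'=S+\tau(1+q)^{-2}G(z)$ and $B'=B_q(S')$. Then
\begin{enumerate}[label=(\roman*)]
\item\label{st:1} $Y_q(S')\preceq\bigl(\sqrt{Q_q(S)}+\chi\norm z^2\bigr)H$, and
\item\label{st:2} if $B'\succeq0$, then
$\Psi_q(0,S')+(1+\eta)\norm{B'z}^2\le\Psi_q(0,S)+(1-\eta)\norm z^2$.
\end{enumerate}
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:step}]
Let $V=(1+q)^2S$ and $V'=(1+q)^2S'=V+\tau G(z)$. By Lemma~\ref{lem:elem}\ref{el:3} we have $V^{1/2}\succeq\frac12I$. Hence
\[
(V')^{1/2}\preceq\bigl(V+\tau\chi\norm z^2I\bigr)^{1/2}\preceq V^{1/2}+\tau\chi\norm z^2I .
\]
Together with Lemma~\ref{lem:elem}\ref{el:2} and $I\preceq H$, this proves \ref{st:1}.

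Expanding the definitions gives
\[
\Psi_q(0,S)=\tau^{-2}\bigl[(1-13\eta\tau)\tr(H^{-1}V)-2\tr V^{1/2}\bigr]+\text{const},
\]
where the constant does not depend on $S$. This is a convex function of $V$. Its gradient at $V'$ is $\tau^{-2}[(1-13\eta\tau)H^{-1}-(V')^{-1/2}]$. Because $H\in\cA$, this gradient lies in $\cA$, so the projection $\cP$ can be dropped from its scalar product with $G(z)$. Moreover, $H^{1/2}(V')^{-1/2}H^{1/2}=(1-\tau)I+\tau B'$. Convexity therefore yields
\[
\Psi_q(0,S')-\Psi_q(0,S)\le z^\top\bigl((1-13\eta)I-B'\bigr)z .
\]
Every eigenvalue $\lambda$ of $B'$ lies in $[0,1+4\eta]\subseteq[0,2]$, and so
\[
1-13\eta-\lambda+(1+\eta)\lambda^2=1-13\eta+\lambda(\lambda-1)+\eta\lambda^2\le1-\eta .
\]
This proves \ref{st:2}.
\end{proof}

Lowering $q$ decreases $\Psi_q$ up to a second order error. It is essential that the estimate is uniform as $q\to0$.

\begin{lemma}[Lowering the contraction factor]\label{lem:lower}
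There is $C_1>0$, depending only on $d$ and $\chi$, with the following property. Let $q>0$, $y\in\R^d$, $S\in\cS_+$, and $Q=Q_q(S)$. Assume that $Q\le3K$, that $B_q(S)\preceq(1+4\eta)I$, and that $q\ge1$ or $Q\le\frac14$. Then
\[
\Psi_{q/(1+\eta)}(y,S)\le\Psi_q(y,S)-\eta\sqrt Q+C_1\eta^2 .
\]
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:lower}]
Primes refer to $q'=q/(1+\eta)$, and the constants in $O(\cdot)$ depend only on $d$ and $\chi$. Let $Y=Y_q(S)$, so that $\norm Y_F^2\le3K\chi$. With $h=1+\eta(1-\tau)$ we have $\tau'=\tau/h$ and $\frac{1+q'}{1+q}=\frac h{1+\eta}$. Consequently,
\[
Y'=\frac h{1+\eta}\,(hY-\eta H)=Y+\eta\bigl((1-2\tau)Y-H\bigr)+O(\eta^2).
\]
In particular $\tau Q+2\tr Y$ changes by $O(\eta)$. Since $Q=\tr(YH^{-1}Y)$, we obtain
\[
\Psi'-\Psi=2\eta(1-2\tau)Q-2\eta\tr Y+O(\eta^2).
\]
By Lemma~\ref{lem:elem}\ref{el:3} the eigenvalues of $Y$ are at least $-4\eta\chi$. Thus
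$\tr Y\ge\norm Y_F-8\eta d\chi\ge\sqrt Q-8\eta d\chi$.
Finally, $2(1-2\tau)Q\le\sqrt Q$ holds both for $q\ge1$ and for $Q\le\frac14$.
\end{proof}

\subsection{A priori bounds along successful rounds}

\begin{setting}\label{set}
Let $k_*=\lceil2K/(\eta\nu)\rceil$ and
\[
q_k=2t_*(1+\eta)^{k_*-k},\qquad k\in\N_0 .
\]
Let $0=n_0<n_1<n_2<\dots$ be integers. \emph{Round $k$} consists of the steps $n$ with $n_{k-1}<n\le n_k$, and $k(n)$ is the round that contains step $n$. Let $\epsilon\in(0,\eta^2]$. For $n\in\N$ let $e_n\colon\R^d\to\R^d$ be continuous with $e_n(0)=0$ and
\begin{equation}\label{eq:remainder}
(1+q_{k(n)})\norm{e_n(y)-e_n(\tilde y)}\le\epsilon2^{-n}\norm{y-\tilde y}
\qquad\text{for }\norm y,\norm{\tilde y}\le R .
\end{equation}
Let $(\xi_n)_{n\in\N}\subseteq\R^d$ be such that the sum of $\norm{\xi_n}^2$ over each round is at most $\eta^3$. Let $(y_0,S_0)\in\R^d\times\cS_+$ satisfy
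\begin{equation}\label{eq:init}
\norm{y_0}^2\le\chi,\qquad \chi^2I\preceq(1+q_0)^2S_0\preceq2\chi^2I .
\end{equation}
For $n\in\N$, with $q=q_{k(n)}$ and $z_{n-1}=y_{n-1}+q\,e_n(y_{n-1})$, define
\begin{equation}\label{eq:rec}
S_n=S_{n-1}+\frac{\tau\,G(z_{n-1})}{(1+q)^2},\qquad
y_n=-B_q(S_n)z_{n-1}-e_n(y_{n-1})+\xi_n .
\end{equation}
We call round $k$ \emph{successful} if $B_{q_k}(S_{n_k})\preceq(1+2\eta)I$.
\end{setting}

\begin{prop}\label{prop:apriori}
One can choose $\eta$, depending only on $d$ and $\chi$, such that the following holds in Setting~\ref{set}. Let $k\in\N$ and assume that the rounds $1,\dots,k-1$ are successful. Then for all $n_{k-1}\le n\le n_k$,
\begin{equation}\label{eq:apriori}
E_{q_k}(y_n,S_n)\le R^2,\qquad c_*I\preceq B_{q_k}(S_n)\preceq(1+4\eta)I .
\end{equation}
Moreover, with $\Sigma=3K/\eta$,
\begin{equation}\label{eq:sum}
\textstyle\sum_{n=n_{k-1}}^{n_k}\norm{y_n}^2\le\Sigma .
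\end{equation}
\end{prop}

\begin{proof}[Proof of Proposition~\ref{prop:apriori}]
Put $C_2=C_1+2+21R^2$ and $C_3=13(6K+d\chi)$. We require, in addition to $26\eta d\chi\le\nu$, that $(C_2+C_3)\eta\le\nu/2$. Let
\[
\Psi^{(k)}=\Psi_{q_k}(y_{n_k},S_{n_k}),\qquad u_k=\max\{\nu,K-k\eta\nu/2\}.
\]
We prove the proposition together with the bound $\Psi^{(k)}\le u_k$ by induction on $k$.

By \eqref{eq:init} and $q_0\ge1$ we have $0\preceq Y_{q_0}(S_0)\preceq\sqrt8\,\chi I$ and $B_{q_0}(S_0)\preceq I$. Hence $E_{q_0}(y_0,S_0)\le9d\chi^2$, and Lemma~\ref{lem:elem}\ref{el:1} gives $\Psi^{(0)}\le K=u_0$.

Now let $k\ge1$, $m=n_{k-1}$, $u=u_{k-1}$, and $Q=Q_{q_{k-1}}(S_m)$. We may assume that $\Psi^{(k-1)}\le u$ and $B_{q_{k-1}}(S_m)\preceq(1+2\eta)I$. Since $B_{q_k}=(1+\eta)B_{q_{k-1}}$ and $S_n$ increases with $n$, we get $B_{q_k}(S_n)\preceq(1+4\eta)I$ for all $m\le n\le n_k$.

Lemma~\ref{lem:elem}\ref{el:1} gives $E_{q_{k-1}}(y_m,S_m)\le3u$. If $k\le k_*$, then $q_{k-1}\ge q_k\ge2t_*$. If $k>k_*$, then $u=\nu$. In both cases Lemma~\ref{lem:lower} applies to $(q_{k-1},y_m,S_m)$, and the number $t=2\sqrt u+16\chi u$ satisfies
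\begin{equation}\label{eq:t}
t\le\min\{t_*,(1+q_k)/2\}.
\end{equation}

We claim that for $m\le n\le n_k$,
\begin{multline}\label{eq:claim}
\Psi_{q_k}(y_n,S_n)\le\Psi^{(k-1)}-\eta\sqrt Q+C_1\eta^2\\
+\sum_{i=m+1}^n\Bigl(-\eta\norm{y_{i-1}}^2+\frac2\eta\norm{\xi_i}^2+21R^2\epsilon2^{-i}\Bigr).
\end{multline}
The right-hand side is at most $u+C_2\eta^2\le\frac32u$. Therefore \eqref{eq:claim} for a given $n$ implies $E_{q_k}(y_n,S_n)\le4u\le R^2$.

For $n=m$ the claim is Lemma~\ref{lem:lower}. Suppose that it holds for $n-1$. By \eqref{eq:remainder}, both $\norm{e_n(y_{n-1})}$ and $\norm{z_{n-1}-y_{n-1}}$ are at most $\epsilon2^{-n}\norm{y_{n-1}}$. In particular $\norm{z_{n-1}}^2\le16u$, and Lemma~\ref{lem:step}\ref{st:1} gives $Y_{q_k}(S_n)\preceq tH$. By \eqref{eq:t} and Lemma~\ref{lem:elem}\ref{el:4}, the matrix $B=B_{q_k}(S_n)$ satisfies $B\succeq c_*I$. Young's inequality and $\norm B\le2$ give
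\begin{align*}
\norm{y_n}^2&\le(1+\eta)\norm{Bz_{n-1}}^2+\tfrac2\eta\norm{\xi_n}^2+18R^2\epsilon2^{-n},\\
\norm{z_{n-1}}^2&\le\norm{y_{n-1}}^2+3R^2\epsilon2^{-n}.
\end{align*}
Combining these bounds with Lemma~\ref{lem:step}\ref{st:2} proves \eqref{eq:claim} for $n$. Since $B_{q_k}(S_m)\succeq B_{q_k}(S_{m+1})$, we have now shown \eqref{eq:apriori}.

Take $n=n_k$ in \eqref{eq:claim}. As $\Psi^{(k)}\ge-\nu/2$ by Lemma~\ref{lem:elem}\ref{el:1}, we obtain $\eta\sum_{i=m}^{n_k-1}\norm{y_i}^2\le2K$. Together with $\norm{y_{n_k}}^2\le4K\le K/\eta$, this gives \eqref{eq:sum}. Lemma~\ref{lem:elem}\ref{el:1} also shows that
\[
\sqrt Q+\norm{y_m}^2\ge\min\{1,E_{q_{k-1}}(y_m,S_m)\}\ge\min\{1,\Psi^{(k-1)}\}-C_3\eta .
\]
The function $x\mapsto x-\eta\min\{1,x\}$ is increasing and $u\ge\nu$. Hence \eqref{eq:claim} yields
\[
\Psi^{(k)}\le u-\eta\nu+(C_2+C_3)\eta^2\le u-\eta\nu/2\le u_k,
\]
which closes the induction.
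\end{proof}

From now on $\eta$, and with it the sequence $(q_k)$, is fixed.

\subsection{Volume of the states that hide an unstable direction}

If a round fails, then $B_{q_k}(S_n)$ has an eigenvalue above $1+2\eta$ throughout the round, although $y_n$ is small most of the time by \eqref{eq:sum}. Few states behave in this way.

\begin{lemma}\label{lem:thin}
There is $\varrho_0\in(0,1]$, depending only on $d$ and $\chi$, such that the following holds in Setting~\ref{set} if $\epsilon\le\varrho_0$. Let $k,W\in\N$, $\varrho\in(0,\varrho_0]$, and let $m$ be an integer with $n_{k-1}\le m\le n_k-W+1$. Let $S\in\cS_+$ satisfy
\begin{equation}\label{eq:unstable}
0\preceq B_{q_k}(S)\preceq(1+4\eta)I,\qquad \norm{B_{q_k}(S)}\ge1+2\eta .
\end{equation}
Restart the recursion \eqref{eq:rec} at time $m$ from $(y,S)$. Then the set of all $y\in\R^d$ for which $\sum_{n=m}^{m+W-1}\norm{y_n}^2\le\varrho^2$ has Lebesgue measure at most $(2\varrho)^d(1+\eta)^{1-W}$.
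\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:thin}]
Write $q=q_k$ and $V=(1+q)^2S$. For positive semidefinite $U\in\cS$ put
\[
B[U]=B_q\bigl(S+\tau(1+q)^{-2}U\bigr)
=\tau^{-1}\bigl(H^{1/2}(V+\tau U)^{-1/2}H^{1/2}-(1-\tau)I\bigr).
\]
Lemma~\ref{lem:elem}\ref{el:3} gives $V\succeq\frac14I$. By \eqref{eq:lip}, the map $U\mapsto B[U]$ is therefore $4\chi$-Lipschitz, whatever the value of $q$.

Let $U_n=\sum_{i=m}^{n-1}G(z_i)$ and regard $\omega_n=(y_n,U_n)$ as a point of the Euclidean space $\R^d\times\cS$. Then \eqref{eq:rec} reads
\[
\omega_n=\Lambda\omega_{n-1}+F_n(\omega_{n-1})+(\xi_n,0),
\]
where $\Lambda(y,U)=(-B[0]y,U)$ and, with $z=y+qe_n(y)$,
\[
F_n(y,U)=\Bigl(-\bigl(B[U+G(z)]-B[0]\bigr)z-B[0](z-y)-e_n(y),\ G(z)\Bigr).
\]
For $m\le n\le m+W-1$ the trajectories in question stay in the set where $\norm y\le\varrho$, $U\succeq0$, and $\norm U_F\le4\chi\varrho^2$. On this set $\norm z\le2\varrho$ and $\norm{B[U+G(z)]-B[0]}\le32\chi^2\varrho^2$. By \eqref{eq:G} and \eqref{eq:remainder}, $F_n$ is Lipschitz there with a constant $\kappa\le C(\varrho+\epsilon)$, where $C$ depends only on $\chi$. We choose $\varrho_0$ so that $5\kappa\le\eta/(2d+2)$.

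Divide $(1+\eta,1+2\eta)$ into $d+1$ open intervals of equal length. One of them contains no eigenvalue of $B[0]$. Let $\mu$ be its midpoint. The operator $\Lambda$ is self-adjoint with $\norm\Lambda\le2$, and the moduli of its eigenvalues differ from $\mu$ by at least $\eta/(2d+2)$. Write $\omega=\omega^++\omega^-$, where $\omega^+$ is the component in the eigenspaces with modulus greater than $\mu$. Put $\Phi(\omega)=\norm{\omega^+}^2-\norm{\omega^-}^2$. Whenever $\norm f\le\kappa\norm\omega$, we have
\[
\Phi(\Lambda\omega+f)\ge\Phi(\Lambda\omega)-5\kappa\norm\omega^2
\ge\mu^2\Phi(\omega)+\Bigl(\frac\eta{2d+2}-5\kappa\Bigr)\norm\omega^2
\ge\mu^2\Phi(\omega).
\]

Let $v$ be a unit eigenvector for the largest eigenvalue of $B[0]$. This eigenvalue exceeds $\mu$. Consider two points $y$ and $\tilde y=y+tv$ of the set in the statement. The terms $\xi_n$ cancel in $\tilde\omega_n-\omega_n$, and $\Phi(\tilde\omega_m-\omega_m)=t^2$. Since $\omega^+$ always lies in $\R^d\times\{0\}$, we obtain for $n=m+W-1$ that
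\[
\mu^{2(W-1)}t^2\le\Phi(\tilde\omega_n-\omega_n)\le\norm{\tilde y_n-y_n}^2\le4\varrho^2 .
\]
So every line parallel to $v$ meets the set in a piece of diameter at most $2\varrho(1+\eta)^{1-W}$. The set is closed and lies in the ball of radius $\varrho$. Fubini's theorem gives the bound.
\end{proof}

For the rest of the article we fix $\epsilon=\min\{\eta^2,\varrho_0,c_*/4\}$. Only the times $n_k$ remain to be chosen.

\section{Analysis of RMSprop with predetermined learning rates}\label{sec:upper}

\subsection{Construction of the learning rates}

Given $0=n_0<n_1<\dots$, we put $s_0=1$, $\gamma_0=1+q_0$, and
\begin{equation}\label{eq:schedule}
s_n=q_{k(n)}s_{n-1},\qquad
\gamma_n^{-2}=\gamma_{n-1}^{-2}+\frac{q_{k(n)}}{(1+q_{k(n)})^3s_{n-1}^2},\qquad
\sigma_n=s_n\sqrt{\frac{\eta^3}{\chi T_{k(n)}}},
\end{equation}
where $T_k=n_k-n_{k-1}$. The sequence $(\gamma_n)$ is positive and strictly decreasing.

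\begin{lemma}\label{lem:reduction}
Consider a $\chi$-problem with $r=1$. Let $\delta>0$ be sufficiently small, or arbitrary if $\cL$ is quadratic. Let $(\Theta_n,\bbM_n)$ be a coupled RMSprop process with learning rates $(\delta\gamma_n)$, initial state in $\cI_\delta$, and perturbations satisfying $\norm{X_n}\le\delta\sigma_n$. Then
\[
y_n=\frac{H^{1/2}(\Theta_n-\psi)}{\delta s_n},\qquad
S_n=\frac{\bbM_n}{(\delta\gamma_n)^2},\qquad
\xi_n=\frac{H^{1/2}X_n}{\delta s_n}
\]
are as in Setting~\ref{set}, with maps $e_n$ that depend neither on the initial state nor on the perturbations. If all rounds are successful, then for all $n\in\N$,
\begin{equation}\label{eq:errors}
\norm{\Theta_n-\psi}\le R\delta s_n,\qquad
\norm[\big]{(\delta\gamma_n)^{-1}\bbM_n^{1/2}-H}\le(R\sqrt\chi+\chi)\,q_{k(n)} .
\end{equation}
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:reduction}]
The condition \eqref{eq:init} and the bound $\norm{\xi_n}^2\le\eta^3/T_{k(n)}$ are immediate. For $n\in\N$ and $q=q_{k(n)}$ define
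\[
e_n(y)=\frac1q\biggl(\frac{H^{-1/2}\nabla\cL(\psi+\delta s_{n-1}H^{-1/2}y)}{\delta s_{n-1}}-y\biggr).
\]
Then $e_n(0)=0$ and $g_n=\delta s_{n-1}H^{1/2}z_{n-1}$. Now apply \eqref{eq:weighted} with the learning rates $\delta\gamma_n$. By \eqref{eq:schedule}, its first equation is the first equation in \eqref{eq:rec}. Its second equation becomes
\[
y_n=q^{-1}\bigl(y_{n-1}-(I+qB_q(S_n))z_{n-1}\bigr)+\xi_n,
\]
which is the second equation in \eqref{eq:rec}.

If $\cL$ is quadratic, then $e_n=0$. In general, let $L$ be a Lipschitz constant of $\Hess\cL$ on a ball around $\psi$. Since $q_{k(n)}\to0$, the sequence $(s_n)$ decays faster than every geometric sequence. For small $\delta$ the ball thus has radius at least $R\delta\sup_ns_n$. The derivative of $e_n$ then has norm at most $LR\delta s_{n-1}/q_{k(n)}$ on $\{\norm y\le R\}$. Because $q_{k(n)}\ge q_0(1+\eta)^{-n}$, we have
\[
\sup\nolimits_{n\in\N}2^n(1+1/q_{k(n)})s_{n-1}<\infty .
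\]
So \eqref{eq:remainder} holds for all small $\delta$.

If all rounds are successful, then \eqref{eq:apriori} gives $\norm{y_n}\le R$ and $\norm{Y_q(S_n)}\le R\sqrt\chi$ for $q=q_{k(n)}$. The identity $S_n^{1/2}-H=\tau((1-\tau)Y_q(S_n)-H)$ and the bound $\tau\le q$ now yield \eqref{eq:errors}.
\end{proof}

Replacing $(\cL,\bbM_n)$ by $(\cL/r,\bbM_n/r^2)$ does not change the iterates $\Theta_n$. In the next two proofs we may therefore assume that $r=1$. We denote by $\cG_k$ the event that the rounds $1,\dots,k-1$ are successful. Proposition~\ref{prop:apriori} and the monotonicity of $S_n$ show that
\begin{equation}\label{eq:failure}
\text{on $\cG_k\setminus\cG_{k+1}$, \eqref{eq:sum} holds and $S_n$ satisfies \eqref{eq:unstable} for all $n_{k-1}\le n\le n_k$.}
\end{equation}

\subsection{Superlinear convergence without perturbations}

Here all the randomness lies in the initial state. Its law can concentrate as time passes, but at most exponentially fast. Rounds of geometrically growing length compensate for this.

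\begin{proof}[Proof of Theorem~\ref{thm:main}\ref{it:plain}]
Let $J=\lceil\Sigma/\varrho_0^2\rceil$. Put $n_k=N^{Jk}$ for $k\in\N$, where the integer $N\ge2$ is chosen below. We use the learning rates \eqref{eq:schedule} and Lemma~\ref{lem:reduction} with $X_n=0$. Let $\lambda$ be Lebesgue measure on $\R^d\times\cS$. The constants $C_4$ and $C_5$ below depend only on $d$, $\cA$, and $\chi$.

The law of $(y_0,S_0)$ has a density bounded by some $C_4$, because $\det H\ge1$. We claim that for all $m\le n_k$ and all Borel sets $\cB\subseteq\R^d\times\cS$,
\begin{equation}\label{eq:density}
\PP\bigl(\cG_k\cap\{(y_m,S_m)\in\cB\}\bigr)\le C_4(2/c_*)^{dm}\lambda(\cB).
\end{equation}
Indeed, step $n$ of \eqref{eq:rec} is the composition of two maps. The first is the shear $(y_{n-1},S_{n-1})\mapsto(y_{n-1},S_n)$, which preserves $\lambda$. The second is
\[
(y,S)\mapsto\bigl(-B_q(S)(y+qe_n(y))-e_n(y),\,S\bigr),\qquad q=q_{k(n)} .
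\]
On $\cG_k$ and for $n\le n_k$, Proposition~\ref{prop:apriori} shows that the second map is applied at a point with $\norm y\le R$ and $c_*I\preceq B_q(S)\preceq2I$. On this set, for fixed $S$, it multiplies distances in $y$ by at least $c_*-2\epsilon\ge c_*/2$. By Fubini's theorem, taking preimages within this set increases $\lambda$ at most by the factor $(2/c_*)^d$. Induction on $m$ gives \eqref{eq:density}.

For $i\in\N_0$ let $k$ be determined by $J(k-1)\le i<Jk$. Let $\cB_i$ be the set of states $(y,S)$ such that $S$ satisfies \eqref{eq:unstable} and the recursion restarted from $(y,S)$ at time $N^i$ satisfies
\[
\textstyle\sum_{n=N^i}^{N^{i+1}-1}\norm{y_n}^2\le\varrho_0^2 .
\]
The condition $B_{q_k}(S)\succeq0$ means that $S^{1/2}\preceq H$, so $S$ ranges over a bounded set. Lemma~\ref{lem:thin} therefore gives $\lambda(\cB_i)\le C_5(1+\eta)^{-(N-1)N^i}$.

The $J$ time windows belonging to a given $k$ are disjoint and lie in $[n_{k-1},n_k]$. By \eqref{eq:failure} and the choice of $J$, on $\cG_k\setminus\cG_{k+1}$ we have $(y_{N^i},S_{N^i})\in\cB_i$ for some $J(k-1)\le i<Jk$. By \eqref{eq:density}, the probability that some round fails is at most
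\[
C_4C_5\sum_{i=0}^\infty\Bigl[(2/c_*)^d(1+\eta)^{-(N-1)}\Bigr]^{N^i}.
\]
We choose $N$ so large that this is at most $p$.

Let $a=\log(1+\eta)/(J\log N)$. Since $n\le N^{Jk(n)}$, we have $q_{k(n)}\le q_0n^{-a}$ and hence $s_n\le q_0^n(n!)^{-a}$. The assertion follows from \eqref{eq:errors} with $c=a/2$.
\end{proof}

\subsection{Faster convergence with small perturbations}

Perturbations supply fresh randomness in every step, so rounds of logarithmic length are enough.

\begin{proof}[Proof of Theorem~\ref{thm:main}\ref{it:noise}]
Choose $W\in\N$ and an integer $N\ge\Sigma/\varrho_0^2$ such that
\begin{equation}\label{eq:W}
D\bigl(8\chi\Sigma W/\eta^3\bigr)^{d/2}(1+\eta)^{1-W}\le\frac18,
\qquad
\sum_{k=1}^\infty(k+1)^{-N}\le p .
\end{equation}
Put $J_k=N\lceil\log_2(k+1)\rceil$, $T_k=2WJ_k$, and $\varrho_k=\sqrt{\Sigma/J_k}\le\varrho_0$. We use the sequences \eqref{eq:schedule} and Lemma~\ref{lem:reduction}.

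Divide round $k$ into $2J_k$ consecutive windows of $W$ steps. For the window that starts with step $m$, let $\cF_m$ be the event that $S_m$ satisfies \eqref{eq:unstable} and $\sum_{n=m}^{m+W-1}\norm{y_n}^2\le\varrho_k^2$. This event is determined by $\zeta_1,\dots,\zeta_{m+W-1}$.

Both $S_m$ and $y_m-\xi_m$ are functions of $\zeta_1,\dots,\zeta_{m-1}$. Given all $\zeta_n$ with $n\ne m$, the vector $y_m$ thus has a density bounded by $D(\chi T_k/\eta^3)^{d/2}$. Lemma~\ref{lem:thin} and \eqref{eq:W} give
\[
\PP(\cF_m\mid\zeta_1,\dots,\zeta_{m-1})
\le D(\chi T_k/\eta^3)^{d/2}(2\varrho_k)^d(1+\eta)^{1-W}\le\tfrac18 .
\]
By successive conditioning, any given $J_k$ of these events occur together with probability at most $8^{-J_k}$. By \eqref{eq:failure}, at least $J_k$ of the $2J_k$ events occur on $\cG_k\setminus\cG_{k+1}$. Hence
\[
\PP(\cG_k\setminus\cG_{k+1})\le2^{2J_k}8^{-J_k}\le(k+1)^{-N}.
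\]
So all rounds are successful with probability at least $1-p$.

It remains to estimate the sequences. The $T_k$ are nondecreasing and $k(n)\le n$. Therefore
\[
T_{k(n)}\le2WN\log_2(2n),\qquad
k(n)\ge\frac n{T_{k(n)}},\qquad
\sigma_{n+1}\le q_{k(n)}\sigma_n .
\]
It follows that $q_{k(n)}\le q_0e^{-an/\log(n+1)}$ for some $a>0$, and hence
\[
s_n\le q_0^n\exp\Bigl(-\frac{an^2}{2\log(n+1)}\Bigr).
\]
Moreover, $\sigma_n\le s_n\le C'\sigma_n\sqrt{\log(n+1)}$ for a constant $C'$. The assertion follows from \eqref{eq:errors} with $c=a/4$ and $C$ sufficiently large.
\end{proof}

\section{Lower bounds for the convergence speed of RMSprop}\label{sec:lower}

In this section $d=1$ and $\cL(\theta)=\theta^2/2$. We write $S_n=\gamma_n^{-2}\bbM_n$, so that
\begin{equation}\label{eq:1d}
\Theta_n=(1-S_n^{-1/2})\Theta_{n-1}+X_n .
\end{equation}

\subsection{Lower bound without perturbations}

The obstruction is an invariant area, which prevents $S_n$ from concentrating quickly at $1$.

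\begin{proof}[Proof of Theorem~\ref{thm:lower}\ref{it:lowplain}]
Let $\mathfrak m$ be the measure $\abs x^{-1}\,dx\,dS$ on $(\R\setminus\{0\})\times(0,\infty)$. By \eqref{eq:weighted}, step $n$ is the shear $(x,S)\mapsto(x,S+w_nx^2)$ followed by $(x,S)\mapsto((1-S^{-1/2})x,S)$. Off the null set $\{S=1\}$, both maps are injective and preserve $\mathfrak m$. Hence $\Theta_n\ne0$ for all $n$ almost everywhere, and the initial states $(\Theta_0,S_0)$ with $(\Theta_{n-1},S_n)\in\cB$ have measure at most $\mathfrak m(\cB)$ for every Borel set $\cB$. We apply this to
\[
\cB_n=\bigl\{(x,S)\colon\abs{1-S^{-1/2}}\le n^{-2}(2+\abs{\log\abs x})^{-2}\bigr\}.
\]
For $h\le\frac14$ the set $\{S\colon\abs{1-S^{-1/2}}\le h\}$ has length at most $5h$. Thus $\mathfrak m(\cB_n)\le10n^{-2}$. Put $v_n=2+\abs{\log\abs{\Theta_n}}$. By the Borel--Cantelli lemma, for almost every initial state and all large $n$,
\begin{equation}\label{eq:multiplier}
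n^{-2}v_{n-1}^{-2}\le\abs{1-S_n^{-1/2}}\le\max\{1,S_0^{-1/2}\}\le n^2v_{n-1}^2 .
\end{equation}

Fix such a state and $m\ge1$ such that \eqref{eq:multiplier} holds for all $n>m$. By \eqref{eq:1d} we have $v_n\le v_{n-1}+2\log(nv_{n-1})$ for $n>m$. Choose $C\ge6$ with $v_m\le Cm^2$. Since $6\log n+2\log C\le C(2n-1)$ for $n\ge2$, induction gives $v_n\le Cn^2$ for all $n\ge m$. Now \eqref{eq:multiplier} yields $\abs{\Theta_n}\ge C^{-2}n^{-6}\abs{\Theta_{n-1}}$ for $n>m$. Hence $\abs{\Theta_n}\ge(n!)^{-7}$ for all large $n$.
\end{proof}

\subsection{Lower bound with perturbations}

Here the obstruction is that a weight large enough to correct $S_n$ also feeds new noise into it.

\begin{proof}[Proof of Theorem~\ref{thm:lower}\ref{it:lownoise}]
Let $y_n=\Theta_n/\sigma_n$. There are deterministic numbers $a_n,b_n>0$ such that
\begin{equation}\label{eq:Slower}
S_n=b_nS_{n-1}+a_ny_{n-1}^2\qquad\text{for }n\ge2 .
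\end{equation}
Given $\zeta_1,\dots,\zeta_{n-1}$, the number $S_n$ is fixed and $y_n$ has a density bounded by $D$. By the Borel--Cantelli lemma, almost surely $\abs{y_n}\ge n^{-2}$ for all large $n$.

Suppose that the assertion is false. Then for some $m$ the event
\[
\cF=\{n^{-2}\le\abs{y_n}\le n\text{ for all }n\ge m\}
\]
has positive probability. By \eqref{eq:1d}, on $\cF$ we have for all large $n$ that
\[
\abs{1-S_n^{-1/2}}=\frac{\sigma_n}{\sigma_{n-1}}\,\frac{\abs{y_n-\zeta_n}}{\abs{y_{n-1}}}\le2n^{3-4n}.
\]
So $S_n\to1$ uniformly on $\cF$, and $\Delta_n=\sup_{\cF}S_n-\inf_{\cF}S_n$ is at most $n^{-3n}$ for large $n$.

The set of $y\in\R$ for which $a_ny^2$ lies in a given interval of length $\Delta_n$ has Lebesgue measure at most $2\sqrt{\Delta_n/a_n}$. Conditioning \eqref{eq:Slower} on $\zeta_1,\dots,\zeta_{n-2}$ therefore gives $\PP(\cF)\le2D\sqrt{\Delta_n/a_n}$. With $C=(2D/\PP(\cF))^2$ this reads
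\[
0<a_n\le C\Delta_n .
\]
In particular $a_ny_{n-1}^2\to0$ on $\cF$, and so $b_n\to1$. By \eqref{eq:Slower} we also have $b_n\Delta_{n-1}\le\Delta_n+n^2a_n$. Hence there are $C'\ge1$ and $m'\ge m+1$ such that $\Delta_{n-1}\le C'n^2\Delta_n$ for all $n>m'$. Iterating, we find for large $n$ that
\[
0<\Delta_{m'}\le(C'n^2)^n\,n^{-3n}.
\]
The right-hand side tends to zero, which is a contradiction.
\end{proof}

\end{document}
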